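\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cK{\mathcal{K}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\Hess{\operatorname{Hess}}
\def\Sopt{\cS^{\mathrm{opt}}}
\def\br{\mathbb{R}}
\def\rd{\mathrm{d}}
\def\D{\mathrm{D}}
\def\vp{\varphi}
\def\ep{\varepsilon}
\def\by{\bar y}
\def\be{\bar e}
\def\hy{\hat y}

\begin{document}

\title{What Gradient Aggregation Selects: Riemannian Bilevel\\ Optimization with Generic Analytic Objectives}
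\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which point the inner loop of Riemannian Bilevel Descent Aggregation (RBDA) selects when neither level is convex.
The lower-level objective $\psi$ is an arbitrary real-analytic function, so its solution set may be singular and its saddles degenerate.
The upper-level objective $\Psi$ is analytic and carries a generic linear tilt, which may be arbitrarily small.
We use an analytic metric and retraction, a small constant stepsize, and multipliers proportional to $(k+1)^{-\theta}$ with $0<\theta<1$.
On a compact manifold, the iterates converge at a polynomial rate, and from almost every initial point their limit is a limit of strict local minimizers of $\psi+\ep\Psi$ as $\ep\downarrow0$.
Conversely, every such limit attracts a nonempty open set, and the optimistic solution is one of them.
For almost every upper-level variable and initial point, the unrolled hypergradient converges to the gradient of the selected value.
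The convergence statements also hold for bounded iterates on complete noncompact manifolds.
An example on the sphere shows that, without quadratic growth, the selected point need not be stationary for $\Psi$ on the lower-level solution set.
\end{abstract}

\noindent\textbf{Keywords:} Riemannian Optimization, Bilevel Optimization, Gradient Aggregation, Saddle Avoidance, Tikhonov Path

\section{Introduction}\label{sec:intro}
\emph{Bilevel optimization} minimizes one objective over the solutions of another.
When the variables lie on Riemannian manifolds $\cM$ and $\cN$, its optimistic form is
\begin{equation}\label{P:RBLO}
\min_{x\in\cM}\ \vp(x):=\inf_{y\in\cS(x)}F(x,y),\qquad \cS(x):=\arg\min_{y\in\cN}f(x,y).
\end{equation}
If $\cS(x)$ has more than one point, a method must choose among them.
Bilevel descent aggregation~\cite{liu2020,liu2022} does so by running gradient descent on $\psi+\ep_k\Psi$, where $\psi=f(x,\cdot)$, $\Psi=F(x,\cdot)$ and $\ep_k\downarrow0$.
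It then differentiates through these steps to update $x$.

Chen, Xu, Ying and Zeng~\cite{chen2025} carried this scheme to manifolds under the name RBDA.
They proved that it selects an optimistic solution if $\cN$ is a Hadamard manifold, both objectives are geodesically convex, and $\psi$ grows quadratically.
On a compact connected manifold, however, every geodesically convex function is constant.
Their theory therefore leaves out the sphere and the Stiefel and Grassmann manifolds, and with them the example by which they motivate the method.

Without convexity, the question is which points attract the iterates, and strict-saddle arguments do not settle it.
The critical points of $\psi+\ep\Psi$ move with $\ep$, and many of them can merge at one singular point of $\psi$.
Their Hessian eigenvalues can vanish at different rates, so an instability may be invisible in the limit.
This paper answers the question for every analytic $\psi$ and a generically tilted analytic $\Psi$.

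\subsection{Related work}
\textbf{Diagonal methods}
Attouch and Cominetti~\cite{attouch1996} gave conditions under which steepest descent follows the path of minimizers of a strongly convex approximation.
Selection in convex hierarchical problems is studied in~\cite{cabot2005,solodov2007,bot2025}.
For a nonconvex upper level over a convex lower level, Merchav and Sabach~\cite{merchav2026} bound first-order residuals at a selected iterate, and they review related stationarity results.
Such bounds do not distinguish minimizers from saddles.

\noindent\textbf{Saddle avoidance}
Gradient descent avoids strict saddles of a fixed function from almost every initial point~\cite{lee2019}.
The nonautonomous theorem of Mu\c{s}at and Boumal~\cite{musat2026} allows vanishing stepsizes.
It requires a common fixed point and a common invariant splitting for all iteration maps, which the aggregated iteration generally lacks.
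The closest result we know is that of Swenson, Murray, Poor and Kar~\cite{swenson2022}.
They prove saddle avoidance for gradient flows with a growing quadratic penalty, which corresponds to a convex quadratic $\psi$ whose solution set is a linear subspace.

\noindent\textbf{Hypergradients}
The Riemannian methods of~\cite{han2024,li2025} assume a strongly convex lower level, as does the stationarity result of~\cite{liu2022}.
Arbel and Mairal~\cite{arbel2022} study selection and unrolling for Morse--Bott lower levels.
Masiha et al.~\cite{masiha2026} differentiate the optimistic value under a local Polyak--\L{}ojasiewicz condition and a unique nondegenerate optimistic solution.
We impose no such condition on the lower level.

\noindent\textbf{Techniques}
Generic linear tilts are a standard tool in semialgebraic optimization~\cite{dil2016}.
The limits of critical points under a vanishing generic tilt are described in~\cite{maxim2022} for complex polynomials.
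We use Paw\l{}ucki's Puiseux theorem with parameters~\cite{pawlucki1984}, the idea of adiabatic iteration~\cite{berry1987}, and the classical invariant-cone argument.
The new ingredient is an energy inequality relative to an approximate trajectory (Lemmas~\ref{L:gap} and~\ref{L:energy}), which is precise enough to separate merging critical points.

\subsection{Contributions and Organization}
The following results assume analytic data, a small constant stepsize and a decay exponent $\theta\in(0,1)$.
They hold for almost every upper-level variable and linear tilt.
\begin{itemize}[label=--,leftmargin=*]
\item Every bounded inner sequence follows a path of critical points of $\psi+\ep\Psi$, with a polynomial last-iterate rate.
Apart from a null set of initial points, this path consists of strict local minimizers (Theorem~\ref{T:main}).
\item Along a path of minimizers, the unrolled hypergradient converges at a polynomial rate to the gradient of the selected value (Theorem~\ref{T:hyper}).
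\item On a compact manifold, the points that attract a set of positive measure are exactly the limits of such paths, and they include the optimistic solution (Corollary~\ref{C:compact}).
With quadratic growth, strict lower-level saddles and no spurious local minimizers, almost every initial point yields the optimistic solution and its hypergradient (Corollary~\ref{C:global}).
Quadratic growth cannot be dropped from this last statement.
\end{itemize}
Section~\ref{sec:prelim} recalls the tools, and Section~\ref{sec:alg} describes the iteration.
Section~\ref{sec:analysis} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.
The proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
We write $\cG$, $\Hess$ and $\rd$ for the Riemannian gradient, Hessian and distance.
In a chart, $\nabla$, $\D^2$ and $|\cdot|$ denote the Euclidean gradient, Hessian and norm.
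A \emph{retraction} is a map $\cR$ from the tangent bundle of $\cN$ to $\cN$ with $\cR_y(0)=y$ and $\D\cR_y(0)=\mathrm{Id}$.
A set is \emph{null} if it has Lebesgue measure zero in every chart.
Analytic always means real-analytic.

We use four facts from real analytic geometry.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Globally subanalytic sets admit finite cylindrical decompositions into analytic cells, compatible with any finite family of such sets~\cite{vdd1996}.
\item \emph{Puiseux theorem with parameters}~\cite{pawlucki1984}.
Let $V\subset\br^\ell$ be a bounded open box, and let $Y:V\times(0,r)\to\br^d$ be bounded, analytic and globally subanalytic.
There are an integer $q\ge1$ and a subanalytic subset of $V$ of dimension less than $\ell$ such that, for each $\lambda\in V$ outside this subset, $(\lambda',\sigma)\mapsto Y(\lambda',\sigma^q)$ extends analytically from $\sigma>0$ to a neighborhood of $(\lambda,0)$.
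\item The structure $\br_{\mathrm{an,exp}}$, which contains the restricted analytic functions and all real powers, is o-minimal~\cite{vdd1996}.
We call its functions \emph{definable}.
A bounded definable function $p(t)$ satisfies $p'(t)=O(1/t)$ as $t\to\infty$.
Indeed, $tp'(t)$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $p$ unbounded.
\item \emph{\L{}ojasiewicz inequality}~\cite{loja1963}.
Let $\psi$ be analytic, $\cK$ compact and $v\in\br$.
There are $C>0$ and $\nu\in(0,1]$ such that $|\psi(y)-v|\le C\|\cG\psi(y)\|^{1+\nu}$ whenever $y\in\cK$ and $|\psi(y)-v|$ is sufficiently small.
\end{enumerate}

\section{Riemannian Bilevel Descent Aggregation}\label{sec:alg}
Let $E:\cN\to\br^m$ be an embedding, such as the inclusion of a matrix manifold.
For $a\in\br^m$, the \emph{tilted} upper-level objective is
$$
F_a(x,y):=F(x,y)+\langle a,E(y)\rangle .
$$
From now on $\psi:=f(x,\cdot)$ and $\Psi:=F_a(x,\cdot)$.
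The value $\vp$ in~\eqref{P:RBLO} and the optimistic solution set $\Sopt(x):=\arg\min_{\cS(x)}\Psi$ refer to $F_a$.
For compact $\cN$, the tilt changes $\vp$ by at most $|a|\max|E|$.

With a constant stepsize $s$ and $\mu\in(0,1)$, the inner loop of~\cite{chen2025} is
$$
y_{k+1}=\cR_{y_k}(-s\,g_k),\qquad g_k=(1-\mu)\cG\psi(y_k)+\mu\alpha_k\cG\Psi(y_k),\qquad \alpha_k=\tfrac12(k+1)^{-\theta}.
$$
Put $\tau:=s(1-\mu)$, $\ep(t):=\frac{\mu}{2(1-\mu)}(t+1)^{-\theta}$ and $\ep_k:=\ep(k)$.
The update becomes
\begin{equation}\label{A:upd}
y_{k+1}=T_k(y_k):=\cR_{y_k}\bigl(-\tau\,\cG h_{\ep_k}(y_k)\bigr),\qquad h_\ep:=\psi+\ep\Psi .
\end{equation}
The initial point $y_0$ does not depend on $x$.
The \emph{unrolled hypergradient} is $\cG\vp_K(x)$, where $\vp_K(x):=F_a(x,y_K(x))$.

\section{Convergence Analysis}\label{sec:analysis}
We ask three questions: which points attract the iterates, what the unrolled hypergradient converges to, and when the answers agree with problem~\eqref{P:RBLO}.

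\subsection{Setting and assumptions}
Fix a compact set $\cK\subset\cN$, with $\cK=\cN$ if $\cN$ is compact.
Let $\cA$ be the set of initial points whose iterates all lie in $\cK$.

\begin{assumption}\label{As:an}
The Riemannian manifolds $\cM$ and $\cN$ and the maps $f$, $F$, $E$ and $\cR$ are analytic.
The manifold $\cN$ is connected and complete.
\end{assumption}

\begin{assumption}\label{As:step}
We have $\theta\in(0,1)$.
For every $k$ and every $y\in\cK$, the differential $\D T_k(y)$ is invertible, and
$$
h_{\ep_k}(T_k(y))\le h_{\ep_k}(y)-\tfrac\tau2\|\cG h_{\ep_k}(y)\|^2,\qquad \tau\|\Hess\psi(y)\|\le\tfrac12 .
$$
\end{assumption}

By compactness and Taylor's formula, the conditions on $\tau$ hold for all sufficiently small $s$, uniformly for $(x,a)$ in a compact set.

\begin{definition}
A \textbf{critical path} is a continuous curve $\gamma:[0,r)\to\cN$ such that $\cG h_\ep(\gamma(\ep))=0$ for $0<\ep<r$.
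Its \textbf{endpoint} is $\gamma(0)$.
Paths that agree near $0$ are identified.
\end{definition}

\begin{proposition}\label{P:generic}
Under Assumption~\ref{As:an} there is a null set $Z\subset\cM\times\br^m$, depending only on $f$, $F$, $E$ and $\cK$, such that the following hold for $(x,a)\notin Z$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Only finitely many critical paths have their endpoint in $\cK$.
\item Along each of them, for small $\ep$, the eigenvalues of $\Hess h_\ep(\gamma(\ep))$ have modulus at least $c\ep$ for some $c>0$, and the number of negative ones is constant.
\item For some integer $q\ge1$, each of them extends to a family of critical paths $\gamma(x',\ep)$ that is analytic in $(x',\ep^{1/q})$ near $(x,0)$.
\end{enumerate}
\end{proposition}

The set $Z$ is constructed in Appendix~\ref{app:generic}, and we call the pairs outside it \emph{regular}.
A path is \emph{minimizing} if the eigenvalues in (ii) are all positive, and it is a \emph{saddle path} otherwise.

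\subsection{Convergence}
The main theorem answers the first question.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{As:an} and~\ref{As:step} hold, and let $(x,a)$ be regular.
Then $\cA$ is a union of sets $\cA_\gamma$, indexed by the critical paths with endpoint in $\cK$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\beta\in(0,1]$ satisfy $\rd(\gamma(\ep),\gamma(0))=O(\ep^\beta)$, which is always true for $\beta=1/q$.
For every $y_0\in\cA_\gamma$,
$$
\rd(y_k,\gamma(0))=O(k^{-\theta\beta}),\qquad
\rd(y_k,\gamma(\ep_k))=O(k^{-\theta\beta-(1-\theta)}),\qquad
\|g_k\|=O(k^{-1-\theta\beta}).
$$
\item If $\gamma$ is a saddle path, then $\cA_\gamma$ is null.
\item If $\gamma$ is minimizing, then $\cA_\gamma$ is open in $\cA$. If in addition $\cN$ is compact, then $\cA_\gamma$ is nonempty.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.
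In (ii) the negative curvature along $\gamma$ may tend to zero, so the endpoint can be a degenerate saddle of $\psi$ or even a global minimizer.
The constants in (i) are not explicit and may depend on $(x,a)$ and $y_0$.
Taking $\cM$ to be a point shows that the theorem also holds for every fixed $x$ and almost every $a$.

For the second question, define the \emph{selected value} $\vp_\gamma(x'):=F_a(x',\gamma(x',0))$, which is analytic near $x$.

\begin{theorem}\label{T:hyper}
In the setting of Theorem~\ref{T:main}, let $\gamma$ be minimizing and $y_0\in\cA_\gamma$. Then
$$
\|\cG\vp_K(x)-\cG\vp_\gamma(x)\|=O(K^{-\theta/q}).
$$
In particular, the unrolled hypergradient converges for almost every $y_0\in\cA$.
\end{theorem}

The proof is in Appendix~\ref{app:hyper}.
The two corollaries below, proved in Appendix~\ref{app:cor}, address the third question.

\begin{corollary}\label{C:compact}
In the setting of Theorem~\ref{T:main}, let $\cN$ be compact.
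\begin{enumerate}[label=\textup{(\roman*)}]
\item A point is the limit of the iterates for a set of initial points of positive measure if and only if it is the endpoint of a minimizing path.
\item The set $\Sopt(x)$ is a single point $y^{\mathrm{opt}}$, and $\vp$ is analytic near $x$.
For a nonempty open set of initial points, $y_K\to y^{\mathrm{opt}}$ and $\cG\vp_K(x)\to\cG\vp(x)$.
\end{enumerate}
\end{corollary}

Thus a uniformly random initial point gives the optimistic solution and the true hypergradient with positive probability, however singular $\cS(x)$ is.
The next result gives conditions under which this probability is one.

\begin{corollary}\label{C:global}
In the setting of Corollary~\ref{C:compact}, suppose that
\begin{enumerate}[label=\textup{(\alph*)}]
\item every critical point of $\psi$ with positive semidefinite Hessian lies in $\cS(x)$;
\item $\psi-\min\psi\ge c\,\rd^2(\cdot,\cS(x))$ near $\cS(x)$ for some $c>0$;
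\item every local minimizer of $\Psi$ on $\cS(x)$ is a global minimizer on $\cS(x)$.
\end{enumerate}
Then $\rd(y_K,y^{\mathrm{opt}})=O(K^{-\theta})$ and $\cG\vp_K(x)\to\cG\vp(x)$ for all $y_0$ in an open set of full measure.
\end{corollary}

\section{Examples}\label{sec:examples}
In the first two examples $\cN$ is the unit sphere in $\br^3$, with coordinates $y=(y^1,y^2,y^3)$, and $F_a=\langle a,y\rangle$.
The stepsize is small and $\theta\in(0,1)$.

\subsection{Latitude circles}
Let $\cM=(-1,1)$ and $f(x,y)=\frac12(y^3-x)^2$.
This is the motivating example of~\cite{chen2025}.
The set $\cS(x)$ is a circle around which $\psi$ grows quadratically.
The other critical points of $\psi$ are the poles, and both are nondegenerate local maxima.
If $(a_1,a_2)\ne0$, then $\Psi$ has one local minimizer on the circle.
Hence Corollary~\ref{C:global} applies for almost every $(x,a)$.
From almost every initial point, RBDA finds the optimistic solution, and its hypergradient converges to the derivative of $\vp(x)=a_3x-\sqrt{(a_1^2+a_2^2)(1-x^2)}$.

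\subsection{A selected point that is not stationary}
Let $\cM$ be a point and $\psi(y)=(y^1)^2\bigl((y^1)^2+(y^2)^2\bigr)$.
The solution set is the great circle $\{y^1=0\}$, and the other critical points are the nondegenerate maxima $(\pm1,0,0)$.
For $a_2\neq0$, conditions (a) and (c) of Corollary~\ref{C:global} hold, while (b) fails at the poles.

Near the north pole, put $\ep=\sigma^3$ and $(y^1,y^2)=\sigma(\xi,\eta)$. Then
$$
\sigma^{-4}(h_\ep-\ep a_3)=\xi^4+\xi^2\eta^2+a_1\xi+a_2\eta+a_3\,\frac{\sqrt{1-\sigma^2(\xi^2+\eta^2)}-1}{\sigma}.
$$
The last term is analytic and vanishes at $\sigma=0$.
For $a=(-4,0,0)$ and $\sigma=0$, the point $(\xi,\eta)=(1,0)$ is critical with Hessian $\operatorname{diag}(12,2)$.
By the implicit function theorem, every $a$ near $(-4,0,0)$ has a path of nondegenerate local minimizers that ends at the north pole.
For almost every such $a$, Theorem~\ref{T:main}(iii) shows that the pole attracts a nonempty open set.
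Yet the derivative of $\Psi$ along the solution circle at the pole is $a_2\ne0$.
So (b) cannot be omitted, and Corollary~\ref{C:compact}(i) cannot be restated in terms of local solutions of the hierarchical problem.

\subsection{The role of the tilt and of the exponent}
Let $\cN=\br$, $\psi=0$, $F(y)=y^3$ and $a=0$.
For every small $y_0>0$ the iterates $y_{k+1}=y_k-3\tau\ep_ky_k^2$ converge to $0$, although $h_\ep$ has no local minimizer.
Some genericity is therefore necessary.
If $\theta>1$, $\psi=0$ and $\Psi(y)=ay$ with $a\neq0$, the iterates converge although there is no critical path.
The theorem thus fails for $\theta>1$.

\section{Conclusion}\label{sec:conclusion}
For analytic data with a generic tilt, a small constant stepsize and $\theta\in(0,1)$, RBDA on a compact manifold selects exactly the limits of local minimizers of $\psi+\ep\Psi$, apart from a null set of initial points.
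For almost every upper-level variable, unrolling differentiates the selected value correctly.
The proof uses $k\ep_k\to\infty$ and does not cover $\theta=1$.
It also does not cover the Barzilai--Borwein steps of~\cite{chen2025}, and it gives no guarantee for the upper-level iteration, which may approach nonregular parameters.

\begin{appendices}
\section{Proofs for the Convergence Analysis}\label{app:proofs}
Throughout, $d:=\dim\cN$ and $\delta:=1-\theta>0$, so that $k\ep_k$ is of order $k^\delta$.
Positive constants $c$ and $C$ may change from line to line, and $X\lesssim X'$ means $X\le CX'$.

We first describe the region where $\|\cG h_\ep\|\le c\ep$ as a finite union of sheets, and we construct an approximate trajectory on each sheet.
An energy inequality then shows that every true trajectory settles near one of these curves, closely enough that we may linearize.

\subsection{Proof of Proposition~\ref{P:generic}}\label{app:generic}
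Near each point of $\cN$, some coordinate projection $\pi:\br^m\to\br^d$ makes $\pi\circ E$ an analytic chart.
Cover $\cK$ by the interiors of finitely many closed coordinate balls $D$ of such charts.
Write $\lambda=(x,a)$.

\begin{lemma}\label{L:sheets}
There is a null set $Z$ such that each $\lambda\notin Z$ has a connected neighborhood $V$, an integer $q\ge1$ and a number $\sigma_0>0$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each ball $D$ there are finitely many analytic maps $Y_i:V\times(-\sigma_0,\sigma_0)\to\br^d$, called sheets.
For $\sigma>0$, the points $Y_i(\lambda',\sigma)$ are distinct, and they are exactly the critical points in $D$ of $h_{\sigma^q}$ at the parameter $\lambda'$.
\item Let $c_i(\lambda',\sigma)$ be the value of $h_{\sigma^q}$ at $Y_i(\lambda',\sigma)$.
For any two sheets, of the same ball or not, $c_i-c_j$ is either identically zero or a power of $\sigma$ times an analytic function without zeros.
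\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to let $\lambda$ range over a relatively compact coordinate box, of dimension $\ell$ say.
The set of $(\lambda,\ep,y)$ with $0<\ep<1$, $y\in D$ and $\nabla h_\ep(y)=0$ is globally subanalytic.
The equation $\nabla h_\ep(y)=0$ determines the $d$ entries $\pi a$ from the remaining variables, so this set has dimension at most $\ell+1$.

Take a decomposition (F1) compatible with this set and with $\{\ep>0\}$.
Almost every $\lambda$ lies in an open cell of the parameter space.
Over that cell, consider the band immediately above $\ep=0$.
It has dimension $\ell+1$, so the cells of the critical set above it are disjoint graphs of analytic maps.
Apply (F2) to these maps on countably many boxes that cover the open cell.
Taking a common $q$ gives (i) outside a null set.

Each $c_i-c_j$ is analytic.
If it is not identically zero, it equals $\sigma^nw(\lambda',\sigma)$ with $w(\cdot,0)\not\equiv0$.
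The zero set of $w(\cdot,0)$ is null.
Add these zero sets to $Z$ for a countable cover by the neighborhoods $V$.
Shrinking $V$ and $\sigma_0$ then gives (ii).
\end{proof}

Fix $\lambda\notin Z$ and a ball $D$, and put $\ep=\sigma^q$ and $H:=h_\ep/\ep$.
Replacing $a$ by $a-\pi^\top e$ subtracts $\langle e,y\rangle$ from $H$.
Abbreviate $Y_i(e,\sigma):=Y_i((x,a-\pi^\top e),\sigma)$.
There is $r_0>0$ such that, for $|e|\le r_0$ and small $\sigma>0$,
\begin{equation}\label{E:sheet}
\{y\in D:\nabla H(y)=e\}=\{Y_i(e,\sigma)\}_i .
\end{equation}
Differentiation in $e$ gives
\begin{equation}\label{E:inverse}
\D^2H(Y_i)\,A_i=\mathrm{Id},\qquad A_i:=\partial_eY_i .
\end{equation}
Thus $A_i$ is symmetric and invertible, and it is bounded because $Y_i$ is analytic up to $\sigma=0$.
By connectedness, its number of negative eigenvalues does not depend on $(e,\sigma)$.

\begin{proof}[Proof of Proposition~\ref{P:generic}]
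A critical path with endpoint in $\cK$ lies in the interior of some ball $D$ for small $\ep$.
By continuity it equals $Y_i(0,\ep^{1/q})$ for one $i$.
This gives (i) and (iii).
Statement (ii) follows from $\D^2h_\ep=\ep A_i^{-1}$.
\end{proof}

\subsection{Auxiliary lemmas}\label{app:lemmas}
From now on the hypotheses of Theorem~\ref{T:main} are in force.

\begin{lemma}\label{L:conv}
For $y_0\in\cA$ we have $\sum_k\|\cG h_{\ep_k}(y_k)\|^2/\ep_k<\infty$, and $y_k$ converges to the endpoint of a critical path.
\end{lemma}

\begin{proof}
Put $p_k:=\|\cG h_{\ep_k}(y_k)\|/\ep_k$ and $C_\Psi:=\max_\cK|\Psi|$.
By Assumption~\ref{As:step}, the sequence $h_{\ep_k}(y_k)+C_\Psi\ep_k$ is nonincreasing.
Let $v$ be its limit.
Then $\psi(y_k)\to v$, and $V_k:=(h_{\ep_{k-1}}(y_k)-v)/\ep_{k-1}$ is bounded below.
Moreover,
$$
V_{k+1}\le V_k+(\psi(y_k)-v)\Bigl(\frac1{\ep_k}-\frac1{\ep_{k-1}}\Bigr)-\frac\tau2\ep_kp_k^2 .
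$$
Since $\|\cG\psi(y_k)\|\le\ep_k(p_k+C)$, (F4) bounds the middle term by $C\ep_k^\nu(1+p_k^2)/k$.
Hence $V_{k+1}\le V_k-\frac\tau4\ep_kp_k^2+C\ep_k^\nu/k$ for large $k$, and summation gives $\sum\ep_kp_k^2<\infty$.

As $\sum\ep_k=\infty$, a subsequence satisfies $p_k\to0$ and $y_k\to\hy\in\cK$.
By~\eqref{E:sheet}, $\hy$ is one of the finitely many endpoints $Y_i(0,0)$.
For small $r>0$, the annulus $\{r\le\rd(\cdot,\hy)\le2r\}$ contains none of them.
So~\eqref{E:sheet} gives $p_k\ge c$ whenever $k$ is large and $y_k$ lies in the annulus.
Now $\rd(y_k,y_{k+1})\lesssim\ep_kp_k\to0$, and the steps that start in the annulus have finite total length because $\sum\ep_kp_k^2<\infty$.
The annulus is therefore crossed finitely often.
Since $r$ is arbitrarily small, $y_k\to\hy$.
\end{proof}

\paragraph{Local notation.}
Fix an endpoint $\hy\in\cK$ and one ball $D$ that contains it in its interior.
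The point $\hy$ is critical for $\psi$.
After a linear change of coordinates, which preserves~\eqref{E:sheet} and~\eqref{E:inverse}, the metric matrix $G$ satisfies $G(\hy)=\mathrm{Id}$.
Let $I:=\{i:Y_i(0,0)=\hy\}$.
Shrink $r_0$ and choose a small ball $D'\subset D$ around $\hy$ that the other sheets do not meet for $|e|\le r_0$ and small $\sigma$.
Put $\sigma(t):=\ep(t)^{1/q}$ and $H(y,t):=\psi(y)/\ep(t)+\Psi(y)$.

Define $\chi_i(e,\sigma):=H(Y_i)-\langle e,Y_i\rangle$, so that $\nabla_e\chi_i=-Y_i$.
For distinct $i,j\in I$ we have $\chi_i\not\equiv\chi_j$, since $Y_i\neq Y_j$.
Lemma~\ref{L:sheets}(ii) gives
\begin{equation}\label{E:unit}
\chi_i-\chi_j=\sigma^{n_{ij}}w_{ij}(e,\sigma),\qquad Y_i-Y_j=-\sigma^{n_{ij}}\nabla_ew_{ij}(e,\sigma),
\end{equation}
where $w_{ij}$ is analytic and bounded away from zero.
At $e=0$ we have $\rd c_i/\rd\ep=\Psi(Y_i)$, so $c_i=\psi(\hy)+\ep\Psi(\hy)+o(\ep)$ for every $i\in I$.
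Hence $n_{ij}\ge1$.
Put $\Delta_{ij}:=\sigma^{n_{ij}}$ and $\Delta_{ii}:=0$.
The signs of the $w_{ij}$ order the functions $\chi_i$ strictly.

Near $\hy$ the update is $T_k(y)=y+\rho(y,\nabla h_{\ep_k}(y))$, where $\rho$ is analytic and
\begin{equation}\label{E:rho}
\rho(y,0)=0,\qquad \partial_v\rho(y,v)=-\tau G(y)^{-1}+O(|v|),\qquad \partial_y\rho(y,v)=O(|v|).
\end{equation}
Let $\Sigma^r$ be the class of smooth functions of $(x',t)$, for $x'$ near $x$ and $t$ large, whose derivatives $\partial_{x'}^l\partial_t^j$ are $O(t^{-r-j})$ for all $l$ and $j$.
We use the same notation for functions of $t$ alone when $x'=x$.
The dependence on $x'$ is needed only for Theorem~\ref{T:hyper} and is suppressed.

\begin{lemma}\label{L:ref}
For every $M\ge3$ there are definable functions $\be_i\in\Sigma^\delta$, $i\in I$, such that the curves $\by_i(t):=Y_i(\be_i(t),\sigma(t))$ satisfy
\begin{enumerate}[label=\textup{(\roman*)}]
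\item $\by_i(t+1)-\by_i(t)-\rho\bigl(\by_i(t),\ep(t)\be_i(t)\bigr)\in\Sigma^M$ and $\by_i-Y_i(0,0)\in\Sigma^{\theta/q}$;
\item at $x'=x$, $|\be_i-\be_j|\lesssim t^{-\delta}\Delta_{ij}$ and $|\be_i|\lesssim t^{-\delta-\theta\beta}$, where $\beta$ is as in Theorem~\ref{T:main}\textup{(i)} for the path of sheet $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use three rules.
Products of elements of $\Sigma^r$ and $\Sigma^{r'}$ lie in $\Sigma^{r+r'}$.
The difference $u(t+1)-u(t)$ of $u\in\Sigma^r$ lies in $\Sigma^{r+1}$.
If $u,\tilde u\in\Sigma^0$ take values in a small closed ball and $u-\tilde u\in\Sigma^r$ with $r\ge0$, then their images under an analytic map also differ by an element of $\Sigma^r$.

By~\eqref{E:rho}, the equation $\rho(y,v)=w$ has the local solution $v=Q(y,w)w$, with $Q$ an analytic matrix function.
For a curve $y\in\Sigma^0$ near $\hy$, put $w(t):=y(t+1)-y(t)$ and $\Theta[y]:=\ep^{-1}Q(y,w)w$.
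Then $w=\rho(y,\ep\Theta[y])$, and $\Theta$ vanishes on curves that are constant in $t$.
Since $\ep^{-1}\in\Sigma^{-\theta}$ and $w\in\Sigma^1$, the rules give
\begin{equation}\label{E:gain}
y-\tilde y\in\Sigma^r\quad\Longrightarrow\quad\Theta[y]-\Theta[\tilde y]\in\Sigma^{r+\delta}\qquad(r\ge0).
\end{equation}
Define $e_i^0:=0$, $y_i^n:=Y_i(e_i^n,\sigma)$ and $e_i^{n+1}:=\Theta[y_i^n]$.
These functions are definable.
Induction with~\eqref{E:gain} gives
$$
e_i^{n+1}-e_i^n\in\Sigma^{(n+1)\delta},\qquad y_i^n-Y_i(0,0)\in\Sigma^{\theta/q}.
$$
At $x'=x$, the function $Y_i(0,\sigma)-\hy$ is analytic in $\sigma$ and $O(\sigma^{q\beta})$, so it lies in $\Sigma^{\theta\beta}$.
Together with~\eqref{E:unit}, the same induction gives $y_i^n-\hy\in\Sigma^{\theta\beta}$ and $y_i^n-y_j^n\in\Sigma^{\theta n_{ij}/q}$.

Take $\be_i:=e_i^n$ with $n\delta\ge M$.
The defect in (i) equals $\rho(\by_i,\ep e_i^{n+1})-\rho(\by_i,\ep e_i^n)$ and lies in $\Sigma^M$.
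Statement (ii) follows by applying~\eqref{E:gain} to the curves $y_i^{n-1}$, $y_j^{n-1}$ and $\hy$.
\end{proof}

Fix $M\ge7$ with $M-1>\theta n_{ij}/q$ for all distinct $i,j\in I$, and fix the corresponding curves $\by_i$.
Note that $\nabla H(\by_i(t),t)=\be_i(t)$.
For $y\in D'$ and large $t$, define
\begin{equation}\label{E:def}
z^i:=y-\by_i,\qquad u^i:=\nabla H(y,t)-\be_i,\qquad B^i:=H(y,t)-H(\by_i,t)-\langle\be_i,z^i\rangle .
\end{equation}
The \emph{relative energy} $B^i$ may have either sign.
We say that $y$ is \emph{on sheet $j$} if $y=Y_j(e,\sigma(t))$ with $|e|\le r_0$.

\begin{lemma}\label{L:gap}
Let $\bar A:=A_i(\be_i,\sigma)$. For all $y\in D'$ and large $t$,
\begin{equation}\label{E:star}
|z^i-\bar Au^i|+|z^i|^2\lesssim|u^i|^2+|B^i| .
\end{equation}
If $y$ is on sheet $j$, then
\begin{equation}\label{E:level}
B^i=(\chi_j-\chi_i)(\be_i,\sigma)+O(|u^i|^2),\qquad \Delta_{ij}\lesssim|u^i|^2+|B^i| .
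\end{equation}
\end{lemma}

\begin{proof}
Let $e:=\nabla H(y,t)$.
If $|e|>r_0$, then $|u^i|\ge r_0/2$, and~\eqref{E:star} holds because $z^i$ and $\bar A$ are bounded.
Otherwise $y=Y_j(e,\sigma)$ for some $j\in I$, and
$$
B^i=\chi_j(e,\sigma)+\langle Y_j(e,\sigma),u^i\rangle-\chi_i(\be_i,\sigma).
$$
Since $\nabla_e\chi_j=-Y_j$ and $A_j$ is bounded, the first two terms sum to $\chi_j(\be_i,\sigma)+O(|u^i|^2)$.
This proves the first part of~\eqref{E:level}, and the second follows from~\eqref{E:unit}.
By~\eqref{E:unit} again,
$$
z^i=Y_i(e,\sigma)-Y_i(\be_i,\sigma)+O(\Delta_{ij})=\bar Au^i+O(|u^i|^2+\Delta_{ij}).
$$
As $u^i$ and $\Delta_{ij}$ are bounded in this case, \eqref{E:star} follows.
\end{proof}

For a trajectory converging to $\hy$, write $z^i_k$, $u^i_k$ and $B^i_k$ for the quantities~\eqref{E:def} at $(y_k,k)$.

\begin{lemma}\label{L:energy}
If $y_k\to\hy$, then for every $i\in I$ and all large $k$,
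\begin{equation}\label{E:energy}
B^i_{k+1}\le B^i_k-\frac\tau4\ep_k|u^i_k|^2+\frac Ck|B^i_k|+Ck^{-M}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$, and write $z,u,B$ for $z_k,u_k,B_k$.
Put
$$
b(z,t):=H(\by(t)+z,t)-H(\by(t),t)-\langle\be(t),z\rangle ,
$$
so that $b(z,k)=B$, $\nabla_zb(z,k)=u$ and $b(z_{k+1},k+1)=B_{k+1}$.

We first advance $t$ with $z$ fixed.
We have $\partial_tH=\kappa(H-\Psi)$ with $\kappa:=\theta/(t+1)$.
Differentiating $\nabla H(\by,t)=\be$ gives
$$
\omega:=\D^2H(\by,t)\,\by'=\be'-\kappa\bigl(\be-\nabla\Psi(\by)\bigr)=O(1/t),
$$
and $\by'=\bar A\omega$ by~\eqref{E:inverse}.
Since $\bar A$ is symmetric,
$$
\partial_tb(z,k)=\langle\omega,\bar Au-z\rangle+\kappa B-\kappa\bigl[\Psi(\by+z)-\Psi(\by)-\langle\nabla\Psi(\by),z\rangle\bigr].
$$
By~\eqref{E:star}, this is $O((|u|^2+|B|)/k)$.
Next,
$$
b(z,t)=\int_0^1(1-\xi)\,\D^2H(\by+\xi z,t)[z,z]\,\rd\xi,\qquad
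\nabla_zb(z,t)=\int_0^1\D^2H(\by+\xi z,t)\,z\,\rd\xi .
$$
As $\by\in\Sigma^0$, these formulas give $\partial_t^2b=O(|z|^2/(\ep t^2))$ and $\partial_t\nabla_zb=O(|z|/(\ep t))$.
Using~\eqref{E:star} and $k\ep_k\to\infty$, we obtain
\begin{equation}\label{E:time}
b(z,k+1)=B+O\Bigl(\frac{|u|^2+|B|}k\Bigr),\qquad \nabla_zb(z,k+1)=u+O\Bigl(\frac{|z|}{k\ep_k}\Bigr).
\end{equation}

We now advance $z$.
Since $y_k\to\hy$, $\nabla h_{\ep_k}(y_k)\to0$ and $\ep_k|\be(k)|\lesssim1/k$, equation~\eqref{E:rho} and Lemma~\ref{L:ref}(i) give
$$
w:=z_{k+1}-z=-\tau\ep_k(\mathrm{Id}+o(1))u+O(|z|/k+k^{-M}).
$$
On the segment from $\by(k+1)+z$ to $y_{k+1}$, Assumption~\ref{As:step} bounds the norm of $\D^2H(\cdot,k+1)$ by $(1+o(1))/(2\tau\ep_k)$.
Therefore
\begin{align*}
b(z+w,k+1)-b(z,k+1)
&\le\langle u,w\rangle+\frac{C|z||w|}{k\ep_k}+\frac{1+o(1)}{4\tau\ep_k}|w|^2\\
&\le-\bigl(\tfrac12-o(1)\bigr)\tau\ep_k|u|^2+\frac Ck(|u|^2+|z|^2)+Ck^{-M}.
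\end{align*}
The second line uses $|w|^2\le(2+o(1))\tau^2\ep_k^2|u|^2+C|z|^2/k^2+Ck^{-2M}$ and $|u|k^{-M}\le|u|^2/k+k^{1-2M}$.
Combine this with~\eqref{E:time} and~\eqref{E:star}, and absorb $C|u|^2/k$ by means of $1/k=o(\ep_k)$.
\end{proof}

\begin{lemma}\label{L:track}
If $y_0\in\cA$ and $y_k\to\hy$, then $|y_k-\by_i(k)|=O(k^{-5/2})$ for some $i\in I$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bound between two times.}
Let $(\cdot)^+$ and $(\cdot)^-$ denote positive and negative parts.
By~\eqref{E:energy},
$$
(B^i_{k+1})^+\le(1+C/k)(B^i_k)^++Ck^{-M},\qquad (B^i_{k+1})^-\ge(1-C/k)(B^i_k)^--Ck^{-M}.
$$
Let $k$ be large and $k<k'\le Lk$, with $L$ fixed.
Iterating the first inequality forward gives
\begin{equation}\label{E:forward}
(B^i_l)^+\lesssim(B^i_k)^++k^{1-M}\qquad(k\le l\le k').
\end{equation}
Iterating the second backward from $k'$, and then summing~\eqref{E:energy}, gives
\begin{equation}\label{E:window}
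\max_{k\le l\le k'}|B^i_l|+\sum_{l=k}^{k'-1}\ep_l|u^i_l|^2\lesssim|B^i_k|+|B^i_{k'}|+k^{1-M}.
\end{equation}

\emph{Step 2: frequent close visits.}
For $r>0$, let $\mathsf P(r)$ be the following statement.
There are constants $C$ and $L$ such that every interval $[n,Ln]$ with $n$ large contains a time $k$ at which, for some $i\in I$, the point $y_k$ is on sheet $i$ and $|u^i_k|^2\le Ck^{-r}$.
We call such a time a \emph{visit} to $i$.
At a visit, \eqref{E:level} with $j=i$ gives $|B^i_k|\lesssim k^{-r}$.

By Lemma~\ref{L:conv}, every $[n,2n]$ contains a time with $|\nabla H(y_k,k)|^2\lesssim n^{-\delta}$.
Since $\be_i\in\Sigma^\delta$, this proves $\mathsf P(\delta)$.

Suppose that $\mathsf P(r)$ holds with $r\le M-1$.
Choose $|I|+1$ visits, the first in $[n,Ln]$, with consecutive ratios in $[2,2L]$.
Two of them are visits to the same $i$.
They are at least $n$ steps apart, so~\eqref{E:window} yields a time $l$ between them with
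$$
|u^i_l|^2\lesssim n^{-r-\delta},\qquad|B^i_l|\lesssim n^{-r}.
$$
The point $y_l$ is then on some sheet $j$, and $\Delta_{ij}\lesssim n^{-r}$ at time $l$ by~\eqref{E:level}.
Lemma~\ref{L:ref}(ii) gives $|\be_i(l)-\be_j(l)|\lesssim n^{-r-\delta}$, and hence $|u^j_l|^2\lesssim n^{-r-\delta}$.
Thus $\mathsf P(r+\delta)$ holds, with larger constants.
After finitely many repetitions we obtain $\mathsf P(M-1)$.

\emph{Step 3: the visited sheet stabilizes.}
Let $r=M-1$, and choose an infinite sequence of visits with consecutive ratios in $[2,2L]$.
Suppose that consecutive visits $k<k'$ are to $i$ and $j\ne i$.
By~\eqref{E:forward} and the choice of $M$,
$$
B^i_{k'}\le Ck^{-r}=o(\Delta_{ij}),
$$
where $\Delta_{ij}$ is evaluated at time $k'$.
Lemma~\ref{L:ref}(ii) also gives $|u^i_{k'}|^2\lesssim k^{-r}+\Delta_{ij}^2=o(\Delta_{ij})$.
For large $k$, equations~\eqref{E:level} and~\eqref{E:unit} therefore force $\chi_j<\chi_i$.
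Since $I$ is finite, all late visits in the sequence are to the same $i$.

Applying~\eqref{E:window} between consecutive visits gives $|B^i_k|+\ep_k|u^i_k|^2\lesssim k^{-r}$ for every large $k$.
By~\eqref{E:star}, $|z^i_k|^2\lesssim k^{\theta-r}\le k^{-5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}\label{app:main}
\begin{proof}
Let $\gamma$ be the path of the sheet $i\in I$, and drop the index $i$.
Let $|\cdot|_k$ be the norm defined by $G(\by(k))$, and put
$$
U_k:=\{y:|y-\by(k)|_k<k^{-2}\},\qquad \cA_\gamma:=\{y_0\in\cA:y_k\in U_k\text{ for all large }k\}.
$$
By Lemmas~\ref{L:conv} and~\ref{L:track}, the sets $\cA_\gamma$ cover $\cA$.

For (i), we have $|\by(k)-\gamma(\ep_k)|\lesssim|\be(k)|\lesssim k^{-\delta-\theta\beta}$ and $\nabla h_{\ep_k}(\by(k))=\ep_k\be(k)$.
The three estimates follow, since $|y_k-\by(k)|\lesssim k^{-2}$ and $\theta\beta<1$.

For the remaining statements we linearize along $\by$.
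The operator
$$
W(t):=G(\by)^{-1}\D^2h_{\ep(t)}(\by)=\ep(t)\,G(\by)^{-1}\bar A^{-1}
$$
is self-adjoint for $G(\by)$.
For large $t$, the eigenvalues of $\tau W(t)$ have modulus in $[c\ep(t),1]$.
The number of negative ones is the same as along $\gamma$, by the remark after~\eqref{E:inverse}.
Let $P(t)$ be the spectral projection onto the negative eigenspaces.
It is bounded and definable, so (F3) gives $P(k+1)-P(k)=O(1/k)$.
The norms $|\cdot|_{k+1}$ and $|\cdot|_k$ also differ by a factor $1+O(1/k)$.
Finally, $\nabla h_{\ep_k}=O(1/k)$ on $U_k$, so~\eqref{E:rho} gives
\begin{equation}\label{E:lin}
\D T_k(y)=\mathrm{Id}-\tau W(k)+O(1/k)\qquad(y\in U_k).
\end{equation}

For (ii), let $Z_l$ be the set of points whose trajectory, started at time $l$, lies in $U_k$ for all $k\ge l$.
Let $v_k$ be the difference of two such trajectories, and put $p_k:=|P(k)v_k|_k$ and $p_k':=|v_k-P(k)v_k|_k$.
Since $U_k$ is convex, \eqref{E:lin} yields
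$$
p_{k+1}\ge(1+c\ep_k)p_k-\frac Ck(p_k+p'_k),\qquad p'_{k+1}\le(1-c\ep_k)p'_k+\frac Ck(p_k+p'_k).
$$
The constants do not depend on the two trajectories.
Take $l$ so large that $c\ep_k\ge2C/k$ for $k\ge l$.
Then $p_k-p_k'$ is nondecreasing and tends to zero, so $p_l\le p_l'$.
Hence $Z_l$ is the graph of a Lipschitz map over a subset of $\ker P(l)$.
For a saddle path this kernel is a proper subspace, so $Z_l$ is null.
By Assumption~\ref{As:step}, $T_{l-1}\circ\dots\circ T_0$ is a local diffeomorphism at each point of $\cA$.
The preimage of $Z_l$ in $\cA$ is therefore null, and $\cA_\gamma$ is covered by countably many such preimages.

For (iii), we have $P=0$.
For large $k$ and $y\in U_k$, equation~\eqref{E:lin} gives
\begin{equation}\label{E:contract}
|\D T_k(y)v|_{k+1}\le(1-c\ep_k)|v|_k\qquad(v\in\br^d).
\end{equation}
Together with Lemma~\ref{L:ref}(i), this yields
$$
|T_k(y)-\by(k+1)|_{k+1}\le(1-c\ep_k)k^{-2}+Ck^{-M}<(k+1)^{-2}.
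$$
So $T_k(U_k)\subset U_{k+1}$ for all $k\ge k_0$, say.
It follows that $\cA_\gamma=\cA\cap\bigcup_{k\ge k_0}\{y_0:y_k\in U_k\}$, which is open in $\cA$.
If $\cN$ is compact, each $T_k$ is a local diffeomorphism of a compact connected manifold to itself, and is therefore surjective.
Hence $\cA_\gamma$ is nonempty.
\end{proof}

\subsection{Proof of Theorem~\ref{T:hyper}}\label{app:hyper}
\begin{proof}
For large $k$, let $J_k$ and $\bar J_k$ be the derivatives of $y_k$ and $\by(k)$ with respect to $x'$ at $x$.
By the chain rule and Lemma~\ref{L:ref}(i),
\begin{align*}
J_{k+1}&=\D T_k(y_k)J_k+\partial_xT_k(y_k),\\
\bar J_{k+1}&=\D T_k(\by(k))\bar J_k+\partial_xT_k(\by(k))+O(k^{-M}),
\end{align*}
and $\bar J_k=\partial_x\gamma(x,0)+O(k^{-\theta/q})$.
The second derivatives of $T_k$ are bounded uniformly in $k$, and $y_k\in U_k$.
Subtracting and using~\eqref{E:contract}, we get in operator norm
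$$
|J_{k+1}-\bar J_{k+1}|_{k+1}\le(1-c\ep_k)|J_k-\bar J_k|_k+Ck^{-2}.
$$
Since $c\ep_k\ge2/k$ for large $k$, induction gives $J_k-\bar J_k=O(1/k)$.
Thus $y_K=\gamma(x,0)+O(K^{-\theta/q})$ and $J_K=\partial_x\gamma(x,0)+O(K^{-\theta/q})$.
The chain rule for $\vp_K$ and $\vp_\gamma$ gives the estimate.
The last assertion follows from Theorem~\ref{T:main}(ii).
\end{proof}

\subsection{Proofs of Corollaries~\ref{C:compact} and~\ref{C:global}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{C:compact}]
Statement (i) is immediate from Theorem~\ref{T:main}, since $\cA=\cN$.

For (ii), Lemma~\ref{L:sheets}(ii) shows that one sheet has the least critical value for all $\lambda'$ near $\lambda$ and all small $\sigma>0$.
Since $\cN$ is compact, this sheet consists of global minimizers $y_\ep$ of $h_\ep$, and its path $\gamma^*$ is minimizing.
At each such parameter,
$$
\psi(y_\ep)+\ep\Psi(y_\ep)\le\min\psi+\ep\vp .
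$$
Hence $\Psi(y_\ep)\le\vp$ and $\psi(y_\ep)\to\min\psi$, so the endpoint is an optimistic solution.
It follows that $\vp=\vp_{\gamma^*}$ near $x$, and that $\vp$ is analytic jointly in $(x,a)$.

For $y\in\Sopt(x)$, the affine function $a'\mapsto F_{a'}(x,y)$ majorizes the optimistic value and equals it at $a'=a$.
So $E(y)=\nabla_a\vp$, and $\Sopt(x)$ is a single point because $E$ is injective.
Theorems~\ref{T:main} and~\ref{T:hyper}, applied to $\gamma^*$, complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:global}]
Let $\gamma$ be a minimizing path with endpoint $\hy$.
Letting $\ep\to0$ shows that $\Hess\psi(\hy)\succeq0$, so $\hy\in\cS(x)$ by (a).
For smooth $\psi$, condition (b) implies that $\cS(x)$ is locally a smooth submanifold on whose normal spaces $\Hess\psi$ is positive definite~\cite{rebjock2024}.
Choose coordinates $(\xi,\eta)$ centered at $\hy$ with $\cS(x)=\{\eta=0\}$.
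Then $\nabla_\xi\psi$ and $\D^2_\xi\psi$ are $O(|\eta|^2)$, and $\nabla_\eta\psi=N(\xi,\eta)\eta$ with $N$ smooth and $N(0,0)$ invertible.

Along any critical path ending at $\hy$ we therefore have $\eta=\ep\zeta$ with $\zeta$ bounded, and
\begin{equation}\label{E:blow}
\ep^{-1}\nabla_\xi\psi(\xi,\ep\zeta)+\nabla_\xi\Psi(\xi,\ep\zeta)=0,\qquad N(\xi,\ep\zeta)\zeta+\nabla_\eta\Psi(\xi,\ep\zeta)=0 .
\end{equation}
This system extends smoothly to $\ep=0$, where its first term vanishes.
Hence $\nabla_\xi\Psi(0,0)=0$ and $\zeta\to\zeta_0:=-N(0,0)^{-1}\nabla_\eta\Psi(0,0)$.

Along $\gamma$, the $\xi\xi$ block of $\D^2h_\ep$ is $\ep(\D^2_\xi\Psi(0,0)+o(1))$.
Proposition~\ref{P:generic}(ii) then gives $\D^2_\xi\Psi(0,0)\succ0$.
So $\hy$ is a local minimizer of $\Psi$ on $\cS(x)$, and $\hy=y^{\mathrm{opt}}$ by (c).

At $(0,\zeta_0)$ and $\ep=0$, the Jacobian of~\eqref{E:blow} in $(\xi,\zeta)$ is block triangular and invertible.
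By the implicit function theorem, only one critical path ends at $\hy$, and it satisfies $\rd(\gamma(\ep),\hy)=O(\ep)$.
Thus $\gamma^*$ is the only minimizing path, and we may take $\beta=1$.
By Theorem~\ref{T:main}, $\cA_{\gamma^*}$ is open and has full measure.
Theorems~\ref{T:main}(i) and~\ref{T:hyper} give the two conclusions on this set.
\end{proof}
\end{appendices}

\end{document}
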